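\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smq}{\textsc{smq}}
\newcommand{\seq}{\textsc{seq}}
\newcommand{\cstar}{\ensuremath{\mathbf{C}^*}}
\newcommand{\lstar}{\ensuremath{\mathbf{L}^*}}
\newcommand{\sca}[1]{\langle #1\rangle}

\title{Learning of Co-linear Multiplicity Tree Automata:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fisman, Nitay and Ziv-Ukelson learn structurally unambiguous probabilistic
grammars by means of a query algorithm, \cstar, for \emph{co-linear
multiplicity tree automata} (CMTAs). Their main theorem says that \cstar\ finds
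a CMTA of the least possible dimension $n$ using at most $n$ equivalence
queries and, for bounded arity, polynomially many membership queries. We prove
this theorem with two short lemmas and a count. The idea is to attach scalars
to the trees. Co-linearity then becomes equality of rows, zero rows need no
separate treatment, and the hypothesis automaton simply computes normal forms.
\end{abstract}

\section{Introduction}

A probabilistic context-free grammar consists of rules and their
probabilities, and a learner that is given neither has to find both. Even
without probabilities, learning a grammar from membership and equivalence
queries about strings is hard under cryptographic assumptions~\cite{AK95}.
Sakakibara~\cite{Sak90} avoided this obstacle by asking about \emph{structured
strings}, which are derivation trees with unlabeled inner nodes. The target is
then a tree language, to which Angluin's algorithm \lstar~\cite{Ang87} can be
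adapted.

Fisman, Nitay and Ziv-Ukelson~\cite{FNZ23} carried this approach over to
probabilistic grammars. Their algorithm \cstar\ learns a \emph{co-linear
multiplicity tree automaton} (CMTA), whose weights are non-negative and can
therefore be turned into rule probabilities. Their main
theorem~\cite[Thm.~5.1]{FNZ23} bounds the queries that \cstar\ needs to reach a
minimal CMTA. Its proof uses nine lemmas, which follow the co-linearity
coefficients through trees and contexts to show that a hypothesis agrees with
the whole observation table. Termination and the query counts are not spelled
out there.

A CMTA is a bottom-up deterministic weighted tree automaton, and other learners
for such automata are known. Drewes and Vogler~\cite{DV07} treated the
all-accepting case, Maletti~\cite{Mal07} the general case, and Drewes,
H\"ogberg and Maletti~\cite{DHM11} gave an abstract framework with two
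implementations. The last two works keep track of contexts witnessing that rows
are non-zero, and they analyze a counterexample by repeatedly replacing its
subtrees. Closer to \cstar\ is the learner of Pasti et al.~\cite{PKS24} for
words. Its analysis normalizes the rows, forms a quotient automaton, and proves
agreement with the table. It then obtains progress, as Angluin does, from a
theorem on the smallest automata that agree with the table.

We give a complete proof for \cstar\ that needs no calculation with
coefficients, no induction on contexts, and no theorem about other automata
that agree with the table. We work with \emph{scaled trees} $\alpha t$, each of
which has a unique normal form over a basis of the table. One lemma says that
normal forms cannot change unless the rank of the table grows. The other says
that the hypothesis computes the normal forms. The first lemma bounds the
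number of columns, and the two together bound the number of equivalence
queries. To obtain the membership bound exactly as stated in~\cite{FNZ23}, the
initialization of \cstar\ needs a small correction. The proof covers both
initializations (Remark~\ref{rem:conv}).

The ingredients have precedents. Measuring progress by the number of classes of
rows goes back to Angluin. Scaled trees and their normal forms are the
monomials and scalar bases that F\"ul\"op and Vogler~\cite{FV25} use for
characterization and minimization. Van Heerdt et al.~\cite[\S4]{HKR20} obtain
progress by comparing the hypotheses before and after a counterexample, in a
categorical setting; our use of Lemma~\ref{lem:agree} is a concrete counterpart
of their argument. What we contribute is the short analysis of \cstar, with
exact counts, that results from combining these ideas. No result of these works
is used in the proof.

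\section{Preliminaries}

\subsection{Multiplicity Tree Automata}

\paragraph{Trees and series}
Fix a finite ranked alphabet $\Sigma=\{\Sigma_0,\ldots,\Sigma_p\}$ with
$\Sigma_0\neq\emptyset$, and let $|\Sigma|$ be its total number of symbols. A
\emph{tree} is a term $\sigma(t_1,\ldots,t_k)$ where $\sigma\in\Sigma_k$,
$k\geq0$, and the $t_i$ are trees. Its \emph{size} is its number of nodes. A
\emph{tree series} $\T$ assigns a non-negative real to each tree. Structured
strings are the case in which every inner node carries the symbol~$?$.

\paragraph{Automata}
A \emph{multiplicity tree automaton} $\A$ of dimension $d\geq0$ consists of a
vector $\lambda\in\R^d$ and a $k$-linear map $\mu_\sigma:(\R^d)^k\to\R^d$ for
each $\sigma\in\Sigma_k$. It computes
\[
\mu(\sigma(t_1,\ldots,t_k))=\mu_\sigma(\mu(t_1),\ldots,\mu(t_k)),
\qquad \A(t)=\lambda\cdot\mu(t).
\]
The map $\mu_\sigma$ is specified by its \emph{columns}
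$\mu_\sigma(e_{i_1},\ldots,e_{i_k})$, where $e_1,\ldots,e_d$ are the unit
vectors. The automaton is a \emph{CMTA} if all its weights are non-negative and
each column has at most one non-zero entry. In that case, by multilinearity,
every $\mu(t)$ is zero or a positive multiple of a unit vector.

\subsection{Contexts and Scaled Trees}

\paragraph{Contexts and rank}
A \emph{context} $c$ is a tree with exactly one leaf labeled by a new symbol
$\diamond$, and $c[t]$ is the result of substituting $t$ for that leaf. The
\emph{Hankel matrix} of $\T$ has the entry $\T(c[t])$ in row $t$ and column
$c$. Two non-zero rows are \emph{co-linear} if one is a multiple of the other.
Throughout, the \emph{rank} of a matrix is the number of co-linearity classes
of its non-zero rows, as in Borchardt's Myhill--Nerode theorem~\cite{Bor03}.
The rank of $\T$ is that of its Hankel matrix.

\paragraph{Scaled trees}
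A \emph{scaled tree} is a formal product $\alpha t$ of a real $\alpha\geq0$ and
a tree $t$. We identify $1t$ with $t$, and we identify all the products $0t$
with a single element $0$. Scalars move to the front:
\begin{gather*}
\beta(\alpha t)=(\beta\alpha)t,\qquad
c[\alpha t]=\alpha\,c[t],\qquad
\T(\alpha t)=\alpha\,\T(t),\\
\sigma(\alpha_1t_1,\ldots,\alpha_kt_k)
 =(\alpha_1\cdots\alpha_k)\,\sigma(t_1,\ldots,t_k).
\end{gather*}
For a set $X$ of trees, let
$\sca{X}=\{0\}\cup\{\alpha t\mid \alpha>0,\ t\in X\}$.

\section{The Learning Algorithm}

The learner has two kinds of queries about the target series $\T$. A
\emph{structured membership query} $\smq(t)$ returns $\T(t)$. A
\emph{structured equivalence query} $\seq(\A)$ returns ``yes'' if $\A$ computes
$\T$, and otherwise a \emph{counterexample}, a tree $s$ with $\A(s)\neq\T(s)$.

\paragraph{Observation tables}
A \emph{table} is given by a finite set $T$ of trees that is closed under
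taking subtrees, and a finite set $C$ of contexts with $\diamond\in C$. Let
$\Sigma(T)$ be the set of trees all of whose children are in $T$. It contains
both $\Sigma_0$ and $T$. The table is the submatrix of the Hankel matrix with
rows $\Sigma(T)$ and columns $C$, and each entry costs one \smq. The \emph{row}
of a scaled tree $x$ is
\[
H[x]=\bigl(\T(c[x])\bigr)_{c\in C}.
\]

A \emph{basis} is a set $B\subseteq\Sigma(T)$ with exactly one tree from each
class of non-zero rows, so $|B|$ is the rank of the table. Distinct elements of
$\sca{B}$ have distinct rows. Hence every $x\in\sca{\Sigma(T)}$ has the same
row as exactly one element of $\sca{B}$, its \emph{normal form} $\overline{x}$.
In particular, $\overline{\alpha x}=\alpha\overline{x}$, and
$\overline{x}=\overline{y}$ if and only if $H[x]=H[y]$.

\paragraph{Closedness and consistency}
The table is \emph{closed} if every non-zero row is co-linear with the row of a
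tree in $T$, that is, if it has a basis $B\subseteq T$. Let
$\Sigma(T,\diamond)$ be the set of contexts
$\sigma(t_1,\ldots,\diamond,\ldots,t_k)$ whose other children are in $T$. The
table is \emph{consistent} if
\begin{equation}\label{eq:cons}
H[x]=H[y]\ \Longrightarrow\ H[g[x]]=H[g[y]]
\qquad\text{for all } x,y\in\sca{T},\ g\in\Sigma(T,\diamond).
\end{equation}
This merges the two conditions of~\cite{FNZ23}. The case $x\in T$, $y=0$ is
their zero-consistency, and the case $x\in T$, $y=\alpha t$ with $H[x]\neq0$ is
their co-linear consistency. These finitely many cases can be checked in the
table, and they imply the others by rescaling.

\paragraph{The hypothesis}
Let $B=\{b_1,\ldots,b_d\}\subseteq T$ be a basis. Identify
$\alpha b_i\in\sca{B}$ with the vector $\alpha e_i$, and $0$ with the zero
vector. The CMTA $\A_B$ is defined by
\[
\mu_\sigma(b_{i_1},\ldots,b_{i_k})=\overline{\sigma(b_{i_1},\ldots,b_{i_k})},
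\qquad \lambda=(\T(b_1),\ldots,\T(b_d)).
\]
Since scalars factor out of both sides, every tree $t=\sigma(t_1,\ldots,t_k)$
satisfies
\begin{equation}\label{eq:run}
\mu(t)=\overline{\sigma(\mu(t_1),\ldots,\mu(t_k))}\in\sca{B},
\qquad \A_B(t)=\T(\mu(t)).
\end{equation}

\paragraph{Algorithm \cstar}
Start with $T=\emptyset$ and $C=\{\diamond\}$. Whenever $T$ or $C$ grows, fill
in the new entries of the table.
\begin{enumerate}
\item While the table is not closed or not consistent, perform any applicable
step of the following two kinds.
\begin{itemize}
\item \emph{Closing step.} Add to $T$ a tree of $\Sigma(T)$ whose row is
non-zero and is not co-linear with the row of any tree in $T$.
\item \emph{Repair.} Take $x,y,g$ violating~\eqref{eq:cons} and a column
$c\in C$ in which $H[g[x]]$ and $H[g[y]]$ differ. Add the context $c[g]$
to $C$.
\end{itemize}
\item Choose a basis $B\subseteq T$ and ask $\seq(\A_B)$. If the answer is
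``yes'', return $\A_B$. Otherwise add all subtrees of the counterexample,
including itself, to $T$ and go to step~1.
\end{enumerate}

\begin{theorem}[{\cite[Thm.~5.1]{FNZ23}}]\label{thm:main}
Let $\T$ have finite rank $n\geq1$. Let $m$ be the largest size of a
counterexample received ($m=0$ if there is none), and let $p$ be the largest
arity in $\Sigma$. Then \cstar\ halts and returns a CMTA for $\T$ of dimension
$n$, and no CMTA for $\T$ has smaller dimension. It asks at most $n$ \seq s,
and the number of \smq s is at most
\[
n\,|\Sigma|\,(n+mn)^p\ \leq\ n\bigl(n+mn+|\Sigma|\,(n+mn)^p\bigr).
\]
\end{theorem}

The right-hand side is the bound stated in~\cite{FNZ23}.

\begin{remark}\label{rem:conv}
Three points of that statement need to be made precise.

(i) \emph{Rank} has to count co-linearity classes. Give weight $1/4$ to
$f(a_1)$, $f'(a_2)$, $f(a_3)$, $f'(a_3)$ and weight $0$ to all other trees. The
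rows span a space of dimension $3$ but form $4$ classes, so no CMTA of
dimension $3$ computes this series. The only series of rank $0$ is the zero
series, which is learned with one \seq.

(ii) Violations are repaired one at a time, against the current table. The
order of the steps and the choice of basis are arbitrary, so the schedule
of~\cite{FNZ23} is included.

(iii) In~\cite{FNZ23} the algorithm starts with $T=\Sigma_0$. Our proof applies
to that start as well, and the only change is that the \smq\ bound becomes
$n|\Sigma|(|\Sigma_0|+n+mn)^p$. The stated bound can fail for that start. With
$N$ nullary symbols and one binary symbol, the first table has $N+N^2$ entries.
But a target supported on a single leaf has $n=1$ and $m=0$, so the stated
bound is $N+2$. Starting from $T=\emptyset$ removes the problem.
\end{remark}

We trace one run in \S\ref{sec:example} and prove the theorem in
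\S\ref{sec:proof}.

\subsection{Running Example}\label{sec:example}

We borrow the target of~\cite[\S5.1]{FNZ23}, a distribution on the words
$a^jb^j$. Let $s_1={?}(a,b)$, $u_j={?}(s_j,b)$ and $s_{j+1}={?}(a,u_j)$. Set
$\T(s_j)=2^{-j}$, and let $\T$ vanish elsewhere. The rank is $4$, and the final
table has the following non-zero rows.
\[
\begin{array}{c|cccc}
 & \diamond & {?}(\diamond,b) & {?}(a,\diamond) & {?}(a,{?}(s_1,\diamond))\\
\hline
s_1 & 1/2 & 0 & 0 & 0\\
a & 0 & 1/2 & 0 & 0\\
b & 0 & 0 & 1/2 & 1/4\\
u_1 & 0 & 0 & 1/4 & 0\\
s_2 & 1/4 & 0 & 0 & 0
\end{array}
\]
The first table has rank $0$, and its hypothesis is the zero series. Suppose
the counterexample is $s_1$. The pairs $(x,y)=(a,0)$ and $(b,0)$
violate~\eqref{eq:cons}, and repairing them adds the second and third columns.
Now $\{s_1,a,b\}$ is a basis, and $\overline{u_1}=\frac12b$.

By~\eqref{eq:run}, the second hypothesis maps $z={?}(a,{?}(s_1,u_1))$ to
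$\mu(z)=\frac14s_1$. It thus outputs $1/8$, although $\T(z)=0$. Once the
subtrees of $z$ are in $T$, the pair $(u_1,\frac12b)$ violates~\eqref{eq:cons}
for $g={?}(s_1,\diamond)$. Repairing it adds the last column. The third
hypothesis has basis $\{s_1,a,b,u_1\}$, with $\overline{s_2}=\frac12s_1$, and
is correct.

\subsection{Correctness Proof}\label{sec:proof}

The first lemma describes what happens when a table grows.

\begin{lemma}\label{lem:grow}
Let $B$ be a basis of a table of rank $r$. Enlarge $T$ and $C$ to obtain a
table of rank $r'$. Then $r\leq r'\leq n$. If $r'=r$, then $B$ is still a
basis, and all the old normal forms are unchanged.
\end{lemma}

\begin{proof}
Rows that are non-zero and pairwise not co-linear remain so when columns are
added. Hence $B$ represents $r$ distinct classes of the new table, and
$r\leq r'$. The same argument, passing from the new table to the whole Hankel
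matrix, gives $r'\leq n$. If $r'=r$, then $B$ represents all the classes and is
a basis. The new normal form of $x$ is an element of $\sca{B}$ that agrees with
$x$ on every column, and in particular on the old ones. By uniqueness, it is
the old normal form.
\end{proof}

The second lemma says that on $T$ the hypothesis computes normal forms.

\begin{lemma}\label{lem:agree}
Let $B\subseteq T$ be a basis of a consistent table. Then $\mu(t)=\overline{t}$
and $\A_B(t)=\T(t)$ for every $t\in T$.
\end{lemma}

\begin{proof}
We use induction on $t=\sigma(t_1,\ldots,t_k)$, $k\geq0$, whose children lie in
$T$. Replace the children by their normal forms, one at a time. No replacement
changes the row: the scalars of the other children factor out, leaving a
context in $\Sigma(T,\diamond)$, and~\eqref{eq:cons} applies to $x=t_i$ and
$y=\overline{t_i}$. So $t$ and $\sigma(\overline{t_1},\ldots,\overline{t_k})$
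have the same normal form. By~\eqref{eq:run} and the induction hypothesis, that
normal form is $\mu(t)$. Finally, $\A_B(t)=\T(\overline{t})=\T(t)$ because
$\diamond\in C$.
\end{proof}

It remains to count the steps of the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Closing steps.} The trees added by these steps have non-zero rows, no two
of which are co-linear. So there are at most $n$ closing steps.

\emph{Repairs.} A repair separates two scaled trees that had the same row, and
hence the same normal form. By Lemma~\ref{lem:grow} it raises the rank. A table
of rank $0$ is all zeros and needs no repair. Therefore, at any time, the
current rank $r$ satisfies
\begin{equation}\label{eq:cols}
|C|\leq\max(1,r)\leq n.
\end{equation}

\emph{Equivalence queries.} Suppose $\A_B$ receives the counterexample $s$. At
the next \seq\ the table is consistent and $s\in T$. If the rank had not grown,
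then by Lemma~\ref{lem:grow} the set $B$ would be a basis of this table and
would define the same automaton $\A_B$. Lemma~\ref{lem:agree} would then give
$\A_B(s)=\T(s)$, a contradiction. So the ranks at successive \seq s increase
strictly within $\{0,\ldots,n\}$.

Moreover, the ranks $0$ and $1$ cannot both occur at \seq s. If they did, both
tables would have $C=\{\diamond\}$ by~\eqref{eq:cols}. The rows of the leaves,
which are zero in the first table, would be zero in the second.
By~\eqref{eq:run}, both hypotheses would compute the zero series. The second
would then be wrong on the counterexample to the first, contrary to
Lemma~\ref{lem:agree}. Hence there are at most $n$ \seq s.

\emph{Termination and minimality.} Each kind of step occurs finitely often, so
the algorithm halts. It does so on the answer ``yes'', with a correct CMTA of
dimension at most $n$. Now take any CMTA $\A$ for $\T$, of dimension $d$. For
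each context $c$, the value $\A(c[t])$ is a linear function of $\mu(t)$. So
there is a linear map $L$ such that the Hankel row of every $t$ is $L(\mu(t))$.
Every non-zero row is therefore a multiple of one of $L(e_1),\ldots,L(e_d)$,
and $n\leq d$.

\emph{Membership queries.} The set $T$ receives at most $n$ trees from closing
steps and at most $m$ from each counterexample, so $|T|\leq n+mn$. The final
table thus has at most $|\Sigma|(n+mn)^p$ rows, and by~\eqref{eq:cols} at most
$n$ columns. Every \smq\ fills a different entry of that table.
\end{proof}

\section{Discussion}

The proof only multiplies weights and divides by non-zero ones. It therefore
holds unchanged for weights in any commutative semifield. In particular it
covers real series of arbitrary sign, if the automaton may have negative
weights.

To apply the theorem to a grammar, one needs its series of structured strings
to have finite rank. Suppose, as in~\cite{FNZ23}, that the grammar has no empty
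right-hand side and that no two non-terminals share a right-hand side. A
structured string then has at most one labeling by the rules, and its Hankel
row is a multiple of a vector that depends only on the label of its root. So
$n$ is at most the number of terminals and non-terminals. Converting the
learned CMTA back into a probabilistic grammar is a separate step that asks no
queries; for it we refer to~\cite[\S3]{FNZ23} and~\cite{AMP99}.

\begin{thebibliography}{DHM11}

\bibitem[AMP99]{AMP99}
S.~Abney, D.~McAllester and F.~Pereira.
Relating probabilistic grammars and automata.
In \emph{Proc.\ ACL}, 1999.

\bibitem[Ang87]{Ang87}
D.~Angluin.
Learning regular sets from queries and counterexamples.
\emph{Information and Computation} 75(2):87--106, 1987.

\bibitem[AK95]{AK95}
D.~Angluin and M.~Kharitonov.
When won't membership queries help?
\emph{Journal of Computer and System Sciences} 50(2):336--355, 1995.

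\bibitem[Bor03]{Bor03}
B.~Borchardt.
The Myhill--Nerode theorem for recognizable tree series.
In \emph{Proc.\ DLT}, LNCS 2710, 2003.

\bibitem[DHM11]{DHM11}
F.~Drewes, J.~H\"ogberg and A.~Maletti.
MAT learners for tree series: an abstract data type and two realizations.
\emph{Acta Informatica} 48(3):165--189, 2011.

\bibitem[DV07]{DV07}
F.~Drewes and H.~Vogler.
Learning deterministically recognizable tree series.
\emph{Journal of Automata, Languages and Combinatorics} 12(3), 2007.

\bibitem[FNZ23]{FNZ23}
D.~Fisman, D.~Nitay and M.~Ziv-Ukelson.
Learning of structurally unambiguous probabilistic grammars.
\emph{Logical Methods in Computer Science} 19(1), article 10, 2023.
arXiv:2203.09441. Conference version in \emph{Proc.\ AAAI}, 2021.

\bibitem[FV25]{FV25}
Z.~F\"ul\"op and H.~Vogler.
Characterization of deterministically recognizable weighted tree languages over
commutative semifields by finitely generated and cancellative scalar algebras.
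arXiv:2509.14914, 2025.

\bibitem[HKR20]{HKR20}
G.~van Heerdt, T.~Kapp\'e, J.~Rot, M.~Sammartino and A.~Silva.
A categorical framework for learning generalised tree automata.
arXiv:2001.05786, 2020.

\bibitem[Mal07]{Mal07}
A.~Maletti.
Learning deterministically recognizable tree series --- revisited.
In \emph{Proc.\ CAI}, LNCS 4728, pages 218--235, 2007.

\bibitem[PKS24]{PKS24}
C.~Pasti, T.~Karag\"oz, A.~Svete, F.~Nowak, R.~Boumasmoud and R.~Cotterell.
An $L^*$ algorithm for deterministic weighted regular languages.
arXiv:2411.06228, 2024.

\bibitem[Sak90]{Sak90}
Y.~Sakakibara.
Learning context-free grammars from structural data in polynomial time.
\emph{Theoretical Computer Science} 76:223--242, 1990.

\end{thebibliography}

\end{document}
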